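# The Randomness Needed to Attain the Infimum of Prediction Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Computable predictors may approach the infimum of their errors on a binary process without reaching it. We ask whether more computational power always closes this gap. For the upper error (the limit superior of the frequency of mistakes), no fixed oracle does. For every oracle we construct a process on which finite-state predictors approach the best possible upper error, while no deterministic predictor computable from the oracle attains it. Yet it is attained by a computable randomized predictor whose number of coin tosses grows at any prescribed computable rate, however slow. With the halting problem as an oracle, such a supply of coins suffices to match the infimum over all computable predictors, almost surely, on every sequence chosen independently of the tosses. We also find the exact amount of randomness needed, when an oracle is allowed, for two other criteria. The lower error needs none, if the predictor may depend on the sequence. Almost surely vanishing regret is achievable with $b(n)$ tosses in the first $n$ rounds if and only if $\sum_n 2^{-b(n)}/n<\infty$.

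## 1 Introduction

A predictor reads a binary sequence and guesses each bit before seeing it. Its quality is measured by the asymptotic frequency of wrong guesses. For stationary ergodic sources, a single computable predictor is as good as one that knows the distribution [1]. Without stationarity, there may be no best computable predictor at all. Kalociński and Steifer showed this for individual sequences [2]. They then constructed a process on which computable predictors have arbitrarily small errors, although none has error zero [3].

The explanation offered in [3] is computational. The total computable predictors cannot be listed effectively, so no program can combine them all, and a predictor that closes the gap needs a stronger model of computation. This raises a question which seems not to have been considered. Is the absence of an optimal predictor always a matter of computational power? That is, does some oracle allow us to reach, on every sequence, the infimum that computable predictors approach?

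If randomization is free, the answer is positive. Since Hannan [4], it has been known how to compete with a given family of predictors by guessing at random; see [5, 6]. Feder, Merhav and Gutman [7] did this for finite-state predictors, and Leshem [8] recently did it for primitive recursive ones. These methods output probabilities, which are normally turned into guesses by fresh coin tosses in every round.

Cover [9] observed that no single deterministic predictor has such a guarantee, because the sequence may always contradict it. This does not answer our question, in which the predictor may be chosen after the sequence. On Cover's sequence, the opposite predictor is perfect. One can also contradict countably many predictors in turn, on longer and longer intervals, but then all of them have upper error 1 and all are equally good. In the other direction, Fortnow and Lutz [10] proved, in the polynomial-time setting, that deterministic and randomized predictors have the same infimum of lower errors on an individual sequence. Their result concerns the value of the infimum, and ours concern its attainment. An advantage of coins over computable deterministic strategies is also known for betting games [11].

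We show that the answer is positive for the lower error and negative for the upper error. In the second case the missing resource is randomness, and any unbounded amount of it is enough. This differs from the classical goal of vanishing regret, for which we find a sharp threshold near $\log_2\log_2 n$ tosses in $n$ rounds.

## 2 Prerequisites

We follow the notation of [3]. The first $n$ bits of an infinite binary sequence $x$ are denoted by $x_1^n$.

**Definition 1** (predictors and errors). A *forecaster* is a total function $p:\{0,1\}^*\to[0,1]\cap\mathbb Q$. A *predictor* is a forecaster with values in $\{0,1\}$. It is *proper* if it is computable. Given $x$, the loss of $p$ on a finite set $J$ of positions is
$$L(p,J)=\sum_{i\in J}|p(x_1^{i-1})-x_i|.$$
We write $L(p,n)$ when $J=[1,n]$, and put $\varsigma(p,x_1^n)=L(p,n)/n$. The *upper error* $\varsigma_+(p,x)$ and the *lower error* $\varsigma_-(p,x)$ are the limit superior and the limit inferior of this ratio.

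**Definition 2** (randomized predictors). A *budget* is a nondecreasing function $b$ from positive to nonnegative integers. A *randomized predictor with budget* $b$ is a family of predictors $g^\omega$, indexed by infinite binary *seeds* $\omega$, such that $g^\omega(\sigma)$ depends only on $\sigma$ and the first $b(|\sigma|+1)$ bits of $\omega$. It is *$A$-computable* if one machine computes $g^\omega(\sigma)$ from $\sigma$ using the oracles $A$ and $\omega$.

Throughout, the seed consists of fair coin tosses independent of the sequence or process being predicted. Thus $b(n)$ bounds the total number of tosses used for the first $n$ guesses.

There are three natural ways to say that $g$ does as well on $x$ as a list $F=(f_1,f_2,\dots)$ of predictors:
$$\varsigma_-(g,x)\le\inf_j\varsigma_-(f_j,x),\tag{1}$$
$$\varsigma_+(g,x)\le\inf_j\varsigma_+(f_j,x),\tag{2}$$
$$\limsup_{n\to\infty}\big(\varsigma(g,x_1^n)-\varsigma(f_j,x_1^n)\big)\le0\quad\text{for every }j.\tag{3}$$
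Condition (3) is *vanishing regret*. It implies the other two.

## 3 Statement of the results

**Theorem 1.** *There is a computable list $f_1,f_2,\dots$ of finite-state predictors such that, for every oracle $A$ and every $r\in(0,1/2)$, some binary process $X$ has the following properties.*

*(a) Every predictor, even a noncomputable or randomized one, has upper error at least $r$ almost surely.*

*(b) Almost surely, $\inf_j\varsigma_+(f_j,X)=r$.*

*(c) Every $A$-computable deterministic predictor has upper error greater than $r$ on every realization. The same holds, for every seed, for $A$-computable randomized predictors with a bounded budget.*

*(d) For every computable unbounded budget, some computable randomized predictor with that budget has upper error exactly $r$ almost surely.*

The process has to depend on $A$, since the predictor that knows the distribution is computable from some oracle. The predictor in (d) depends on neither $A$ nor $r$. It comes from a general result.

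**Theorem 2.** *Let $F$ be any list of predictors and let $b$ be a budget.*

*(i) For every $x$, some deterministic predictor computable from $F$ satisfies (1).*

*(ii) If $b$ is unbounded, there is a randomized predictor with budget $b$, computable from $F$ and $b$, which for every $x$ satisfies (1) and (2) almost surely.*

*(iii) If*
$$\sum_{n\ge1}\frac{2^{-b(n)}}{n}<\infty,\tag{4}$$
*there is a randomized predictor with budget $b$, computable from $F$ and $b$, which for every $x$ satisfies (3) almost surely.*

**Theorem 3.** *If (4) fails, then for every oracle $A$ there is a sequence $x$ such that $\varsigma_+(g^\omega,x)=1$ for every $A$-computable randomized predictor $g$ with budget $b$ and every seed $\omega$.*

Say that a budget *suffices* for one of the conditions (1)–(3) if there is an oracle $A$ with the following property: on every sequence, some $A$-computable predictor with this budget almost surely satisfies the condition with respect to all proper predictors.

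**Corollary 1.** *The sufficient budgets are exactly those in Table 1. If a sufficient budget is computable, the halting problem can serve as the oracle.*

| Goal | Sufficient budgets |
|---|---|
| Infimum of lower errors (1) | all, including $b=0$ |
| Infimum of upper errors (2) | the unbounded ones |
| Vanishing regret (3) | those satisfying (4) |

Table 1: The randomness needed to match all proper predictors

*Proof.* Let $f_j(\sigma)$ be the output of the $j$-th program on $\sigma$ if it halts with a bit, and 0 otherwise. This list is computable from the halting problem and contains all proper predictors, so Theorem 2 gives sufficiency. A typical realization of the process in Theorem 1 gives necessity in the second row. Theorem 3 gives it in the third, because on each string one of the two constant predictors has error at most $1/2$. ∎

The idea behind Theorem 1 is to contradict a chosen predictor $g$ for a while. The predictors $f_j$ disagree so often that at most one of them suffers nearly as much as $g$. If this is a new $f_j$, we let it suffer, since finitely many bad periods do not change its upper error. If it is one we have met before, we stop early, just after the error of $g$ passes $r$. So $g$ loses whether it keeps moving to better predictors or stays with finitely many.

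In Theorem 2(ii), coins provide a way out of this dilemma. We arrange that only a vanishing fraction of the seeds can be under such an attack at any time. A seed under attack takes shelter with some $f_j$. The shelter may fail, and after each failure we wait to use it again until the fraction of seeds at risk is small enough. The total probability of being caught in a failing shelter is then finite, while every shelter that fails only finitely often eventually stays available. This way of paying for wrong guesses is reminiscent of the "fireworks" method; see [12].

## 4 Proof of Theorem 1

For $j\ge1$ define
$$f_j(\sigma)=\begin{cases}0&\text{if }\sigma\text{ ends with }00,\\ \lfloor|\sigma|/2^{j-1}\rfloor\bmod2&\text{otherwise.}\end{cases}$$
These predictors are finite-state.

**Lemma 1.** *Let $i<j$. In any interval of $\ell$ positions of any sequence, $f_i$ and $f_j$ are both wrong at no more than $5\ell/6+2^j+1$ positions.*

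*Proof.* If both are wrong at $n$, then either $x_{n-2}x_{n-1}x_n=001$, or the $i$-th and $j$-th lowest binary digits of $n-1$ agree. The first case occurs at most $\ell/3+1$ times. The second occurs on half of each period of length $2^j$, hence at most $\ell/2+2^j$ times. ∎

**The construction.** Let $g_1,g_2,\dots$ list the $A$-computable deterministic predictors. Put
$$a=\frac r{1-r},\qquad a_j=\Big(1+\frac1{20j}\Big)a,\qquad d=\frac{2r}{1-2r},\qquad N_t=2^{t^2}.$$
The process consists of zeros, except for *bursts* starting at the positions $N_t+1$ for $t\ge t_0$. Burst $t$ has length at most $\max(a_1,d)N_t$. We take $t_0$ so large that, for all $t\ge t_0$, burst $t$ ends before $N_{t+1}$ and $0.075\,aN_t>2^t+1$.

For odd $t$, the burst consists of $\lfloor dN_t\rfloor$ fresh fair bits.

The even stages are divided among the $g_k$ so that each receives infinitely many. During the construction we mark pairs $(k,j)$. Initially, exactly the pairs with $j<k$ are marked.

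Suppose that stage $t$ belongs to $g_k$, and write $N=N_t$. Let $\tau$ be the continuation of $X_1^N$, of length $\lfloor a_1N\rfloor$, on which $g_k$ is always wrong. Call an index $j\le t$ *endangered* if $f_j$ makes more than $aN$ mistakes on this continuation.

There is at most one endangered index. Indeed, two of them would share more than $(2a-a_1)N=0.95\,aN$ mistakes, whereas Lemma 1 allows at most $0.875\,aN+2^t+1$. We choose the burst as follows.

- If some $j$ is endangered and $(k,j)$ is marked, the burst consists of the first $\lfloor a_jN\rfloor$ bits of $\tau$.
- Otherwise, the burst is all of $\tau$, and we call the stage *full*. If some $j$ is endangered, we mark $(k,j)$.

**Proof of (a).** Fix a predictor and, if it is randomized, its seed. Its mistakes within an odd burst are independent events of probability $1/2$. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely it makes $i/2+o(N_t)$ mistakes on the first $i$ bits of that burst, uniformly in $i$. Its error at the end of the burst is therefore at least
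$$\frac{d/2}{1+d}-o(1)=r-o(1).$$

**Proof of (b).** Fix $j$. The predictor $f_j$ makes at most two mistakes between consecutive bursts. Hence $L(f_j,N_t)=o(N_t)$, and it is enough to bound its error during the bursts. During odd bursts, the preceding estimate almost surely bounds it by $r+o(1)$.

Consider an even stage $t\ge j$. If $j$ is not endangered, $f_j$ makes at most $aN_t$ mistakes in the burst. If it is endangered and the stage is not full, it makes at most $a_jN_t$. In the remaining case a new pair $(k,j)$ is marked. This requires $k\le j$, so it happens at most $j$ times.

Apart from these finitely many stages, the number $e$ of mistakes on the first $i$ bits of the burst satisfies $e\le\min(i,a_jN_t)$. The error at that point is
$$\frac{o(N_t)+e}{N_t+i}\le\frac{e}{N_t+e}+o(1)\le\frac{a_j}{1+a_j}+o(1).$$
Since $a_j/(1+a_j)$ decreases to $a/(1+a)=r$, this and (a) give (b).

**Proof of (c).** Fix $k$ and a realization. If infinitely many stages belonging to $g_k$ are full, then $\varsigma_+(g_k,X)\ge a_1/(1+a_1)>r$.

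Otherwise, there is a $J\ge1$ such that all pairs $(k,j)$ ever marked have $j\le J$. Every burst belonging to $g_k$ then has length at least $\lfloor a_JN_t\rfloor$, and $g_k$ is wrong throughout it. Thus $\varsigma_+(g_k,X)\ge a_J/(1+a_J)>r$.

Finally, if an $A$-computable randomized predictor has a bounded budget, then each $g^\omega$ is one of the $g_k$.

**Proof of (d).** Apply Theorem 2(ii), proved below, to the computable list $(f_j)$. By Fubini's theorem and (b), the resulting predictor has upper error at most $r$ almost surely. Equality follows from (a). ∎

## 5 Proof of Theorem 2

We first need a forecaster that competes with the list on every interval. It is obtained by the usual device of restarting a weighting algorithm.

**Lemma 2.** *There are a forecaster $p$, computable from $F$, and a function $R(n)=o(n)$ such that*
$$L(p,J)\le L(f_j,J)+R(n)$$
*for every sequence $x$, every interval $J\subseteq[1,n]$ and every $j\le\log_2n$.*

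*Proof.* We use the following bound of Littlestone and Warmuth [5]. Give $s$ predictors equal initial weights, and multiply a predictor's weight by $1-\eta$ after each of its mistakes, where $0<\eta\le1/2$. Then the weighted mean of their guesses has loss at most $(1+\eta)M+(\ln s)/\eta$, where $M$ is the loss of any one of them.

Divide the positions into consecutive segments of lengths $1,2,3,\dots$. On segment $s$, run this algorithm afresh with $f_1,\dots,f_s$ and $\eta=1/(1+\lceil\sqrt s\rceil)$. If $s\ge j$, the excess loss over $f_j$ on the segment is $O(\sqrt s\log(2s))$.

An interval in $[1,n]$ consists of $O(\sqrt n)$ whole segments and at most two partial ones, all of length $O(\sqrt n)$. The segments with $s<j$ have total length at most $j^2$. Hence we may take $R(n)=O(n^{3/4}\log(2n))$. ∎

In particular, $p$ satisfies (3), and so also (1) and (2), on every sequence. It remains to turn its values into bits.

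**Proof of (i).** Let $r=\inf_j\varsigma_-(f_j,x)$, so that $\varsigma_-(p,x)\le r$. Let $g$ guess 1 exactly when $p\ge1/2$, and put $p'=2p-g$. Then $p'$ is a forecaster. Since the loss is affine in the forecast,
$$L(g,n)=2L(p,n)-L(p',n).$$
If $\varsigma_-(p',x)\ge r$, this gives $\varsigma_-(g,x)\le r$.

Otherwise we use thresholds (compare [10]). For $1\le i\le k$, consider the predictor that guesses 1 exactly when $p'\ge i/k$. The mean of these $k$ predictors is within $1/k$ of $p'$. For a large fixed $k$, their mean error is therefore below $r$ at infinitely many times. The same is then true of one of them. ∎

For the other two parts, divide the positions after the first into *blocks* $I_t=(2^t,2^{t+1}]$, $t\ge0$. The next lemma rounds $p$ in many ways at once, so that only a bounded number of the roundings can go wrong. Its proof combines the method of conditional expectations [13] with the near-orthogonality argument familiar from the Johnson bound for codes.

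**Lemma 3.** *For $1\le K\le2^{t/2}$ there are predictors $y_1,\dots,y_K$, uniformly computable from $F$, $t$ and $K$, with the following property. For every $x$ and $m\ge1$, at most $16m^3$ indices $u$ satisfy*
$$|L(y_u,J)-L(p,J)|\ge2^t/m$$
*for some initial segment $J$ of $I_t$.*

*Proof.* Number the positions of the block $1,\dots,T$, where $T=2^t$. Write $p_i$ and $y_{u,i}$ for the forecast and the guesses at position $i$. Put
$$z_{u,i}=y_{u,i}-p_i,\qquad G_{uv}(n)=\sum_{i\le n}z_{u,i}z_{v,i},\qquad S(n)=\sum_{u\ne v}G_{uv}(n)^2.$$
At position $n$, choose the lexicographically first vector of $K$ guesses that minimizes $S(n)$. This choice does not use the bit being predicted.

If the guesses were independent random bits of mean $p_n$, each product $z_{u,n}z_{v,n}$ with $u\ne v$ would have mean zero and absolute value at most 1. The expectation of $S(n)$ would then be at most $S(n-1)+K^2$. Our choice therefore ensures $S(n)\le K^2n\le T^2$. The diagonal entries of $G(n)$ are at most $T$, so its operator norm is at most $2T$.

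The difference between the losses of $y_u$ and $p$ on the first $n$ positions is
$$D_u(n)=\sum_{i\le n}z_{u,i}\,\xi_i,$$
where $\xi_i=1$ if the $i$-th bit of the block is 0, and $\xi_i=-1$ otherwise. As $G(n)$ is the Gram matrix of the vectors $(z_{u,i})_{i\le n}$, we get $\sum_uD_u(n)^2\le2Tn$. Hence
$$\sum_{n\le T}\sum_uD_u(n)^2\le2T^3.$$

Each $D_u$ starts at zero and changes by at most 1 per step. If $|D_u|$ reaches $T/m$, it is at least $T/(2m)$ at no fewer than $T/(2m)$ times. Such an index contributes at least $T^3/(8m^3)$ to the last sum, which proves the lemma. ∎

Put $b_t=\min(b(2^t),\lfloor t/2\rfloor)$. Define a randomized predictor $y^\omega$ as follows. Its first guess is 0. In block $t$, it applies Lemma 3 with $K=2^{b_t}$ and follows the predictor numbered by the first $b_t$ bits of $\omega$. It has budget $b$.

Let $\Delta_t$ be the maximum of $|L(y^\omega,J)-L(p,J)|$ over the initial segments $J$ of $I_t$. For every fixed $x$,
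$$P(\Delta_t\ge2^t/m)\le16m^3\,2^{-b_t}.\tag{5}$$

**Proof of (iii).** By Cauchy condensation, (4) is equivalent to $\sum_t2^{-b(2^t)}<\infty$, which implies $\sum_t2^{-b_t}<\infty$. Applying the Borel–Cantelli lemma to (5) for each integer $m$, we obtain $\Delta_t=o(2^t)$ almost surely. Summing over the blocks gives $L(y^\omega,n)=L(p,n)+o(n)$, and (3) follows. ∎

**Proof of (ii).** Now the probabilities in (5) need not be summable, and we have to modify $y^\omega$.

*Alarms and episodes.* Put $m_t=\lfloor2^{b_t/5}\rfloor$. This sequence is nondecreasing and tends to infinity. An *alarm* occurs in block $t$ at the first moment, if any, when the losses of $y^\omega$ and $p$ within the block differ by at least $2^t/m_t$. By (5), its probability is at most $16/m_t^2$.

Let $e(t)$ be the least $e\ge0$ with $e+m_e\ge t$. Then $e(t)$ is nondecreasing, and both $e(t)$ and $t-e(t)$ tend to infinity. Call block $t$ *exposed* if an alarm occurs in one of the blocks $e(t),\dots,t$. There are at most $2m_{e(t)}$ of these blocks, so
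$$P(\text{block }t\text{ is exposed})\le w_t:=\frac{32}{m_{e(t)}}.\tag{6}$$
The numbers $w_t$ are computable from $b$, do not increase, and tend to zero. An *episode* is a maximal run of consecutive exposed blocks. By (6), almost surely infinitely many blocks are not exposed, so every episode is finite.

*Choosing a shelter.* A *claim* is a pair $(j,q)$ with $j\ge1$ and $q\in[0,1]\cap\mathbb Q$. It *fails* in block $t$ if $L(f_j,n)>qn$ for some $n\in I_t$. Enumerate all claims effectively so that the $h$-th one has $j\le h$. Let $c_h(t)$ count the blocks before $t$ in which claim $h$ fails. Call this claim *trusted at* $t$ if
$$h\le t\quad\text{and}\quad w_t\le2^{-h-c_h(t)}.$$
Let $(j_t,q_t)$ be the first trusted claim among those with the least $q$. If no claim is trusted, let it be $(1,1)$, which never fails. This choice is known before block $t$ begins and does not depend on the seed.

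*The predictor.* The predictor $g^\omega$ follows $y^\omega$, except that after an alarm it follows $f_{j_s}$ until the end of the current block. Here $s$ is the first block of the current episode. When the alarm occurs, $s$ can be computed from the observed bits and the part of the seed already used. Thus $g$ has budget $b$ and is computable from $F$ and $b$.

Fix $x$ and put $r=\inf_j\varsigma_+(f_j,x)$. We verify three facts.

*First, $\limsup_tq_t\le r$.* This is clear if $r=1$. Otherwise take a rational $q\in(r,1]$ and a $j$ with $\varsigma_+(f_j,x)<q$. The claim $(j,q)$ fails only finitely often. Since $w_t\to0$, it is trusted at all large $t$, and then $q_t\le q$.

*Second, almost surely there are only finitely many episodes during which the claim chosen at the start of the episode fails.* Call block $t$ *critical* if some claim trusted at $t$ fails in it. The set of critical blocks does not depend on the seed. Assign to each critical block the pair $(h,c_h(t))$ for one such claim $h$. No pair is assigned twice, because a failure increases $c_h$. Consequently,
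$$\sum_{t\text{ critical}}w_t\le\sum_{h\ge1}\sum_{c\ge0}2^{-h-c}=2.$$
By (6) and the Borel–Cantelli lemma, almost surely only finitely many critical blocks are exposed.

Since $w_t$ does not increase, a trusted claim remains trusted up to and including the block of its next failure. Hence an episode whose initial claim fails during it contains a critical block. This proves the second fact.

*Third, the loss of $g^\omega$ is controlled by $p$ outside the episodes and by the shelter inside them.* Suppose that $n\in I_t$ and block $t$ is not exposed. Then there is no alarm in blocks $e(t),\dots,t$, so
$$L(g^\omega,n)\le2^{e(t)}+L(p,n)+\sum_{v\le t}\frac{2^v}{m_v}=L(p,n)+o(n).\tag{7}$$

Now suppose that $n$ lies in an episode beginning with block $s\ge1$, and put $j=j_s$. Then $j\le s$, and block $s-1$ is not exposed. By (7) and Lemma 2,
$$L(g^\omega,2^s)\le L(f_j,2^s)+o(2^s).$$
In each block $v$ of the episode, $g^\omega$ follows $y^\omega$ up to the alarm, if there is one, and follows $f_j$ afterwards. By Lemma 2, on any initial segment of that block its loss exceeds that of $f_j$ by at most
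$$2^v/m_v+1+R(2^{v+1})=o(2^v).$$
Summation gives
$$L(g^\omega,n)\le L(f_{j_s},n)+o(n).\tag{8}$$
The remainder terms in (7) and (8) are bounded independently of the seed and the episode.

By the second fact and the finiteness of episodes, almost surely the right-hand side of (8) is at most $q_sn+o(n)$ for all large $n$ lying in episodes. Moreover, $s\to\infty$ as these $n$ grow. The first fact, together with (7) and $\varsigma_+(p,x)\le r$, now yields $\varsigma_+(g^\omega,x)\le r$. This is (2).

Finally, choose a sequence of times along which the error of $p$ tends to $\varsigma_-(p,x)$. By (6), almost surely infinitely many of them lie in blocks that are not exposed. Thus (7) gives (1). ∎

## 6 Proof of Theorem 3

Let $g_1,g_2,\dots$ list the $A$-computable randomized predictors with budget $b$. Starting with $x_1=0$, we extend $x$ in stages, one for each pair $(k,c)$ of positive integers.

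Suppose that $2^t$ bits have been defined when stage $(k,c)$ begins. Put $n_i=2^{t+ci}$ for $i\ge0$. The series $\sum_v2^{-b(2^v)}$ diverges and has nonincreasing terms, so $\sum_{i\ge1}2^{-b(n_i)}$ diverges too.

Lay intervals of lengths $2^{-b(n_1)},2^{-b(n_2)},\dots$ end to end, starting from 0. Since the lengths are nonincreasing powers of two, each interval is dyadic, and finitely many of them exactly fill $[0,1)$. We obtain strings $u_1,\dots,u_l$, with $|u_i|=b(n_i)$, such that every seed extends one of them.

For $i=1,\dots,l$, define each bit of $x$ in $(n_{i-1},n_i]$ to be the opposite of the guess made by $g_k$ with a seed extending $u_i$. The budget ensures that this guess is well defined. The stage ends at $n_l$, which is again a power of two.

For every seed, the error of $g_k$ is at least $1-2^{-c}$ at one of the times $n_1,\dots,n_l$, all of which are at least $2^c$. Since $c$ is arbitrary, its upper error is 1. ∎

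## 7 Conclusions

An infimum of prediction errors can be out of reach for two different reasons. In [3] the infimum is zero, and the obstacle is computational. The halting problem removes it without any coins, since rounding the forecaster of Lemma 2 to the nearest bit at most doubles its loss. In Theorem 1 the infimum is positive, and the predictors that approach it form a computable list of finite automata. The given oracle does not close this gap, but an arbitrarily slow supply of coins does.

Coins cannot replace the oracle in general, as anticipated in [3]. Fix a computable budget and list the computable randomized predictors with that budget. As in [3], give the $k$-th one the positions congruent to $2^{k-1}$ modulo $2^k$. Put at each such position the bit it is less likely to guess, choosing 0 in a tie. A proper predictor can reproduce the bits assigned to any finite part of the list, so the infimum of upper errors is zero. The expected error of the $k$-th randomized predictor is at least $2^{-k-1}-o(1)$, so its error cannot tend to zero almost surely.

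The results also separate two benchmarks for finite-state prediction. The infimum of the upper errors of finite-state predictors can be matched almost surely, on every sequence, with any unbounded budget. The finite-state predictability of [7] takes the minimum before the limit superior:
$$\pi(x)=\lim_{S\to\infty}\limsup_{n\to\infty}\ \min_{f\text{ with }S\text{ states}}\varsigma(f,x_1^n).$$
Vanishing regret against finite-state predictors implies an upper error of at most $\pi(x)$, and $\pi(x)\le1/2$. By Theorems 2(iii) and 3, a predictor with budget $b$ can therefore match $\pi(x)$ almost surely on every sequence exactly when (4) holds. For this purpose $\log_2\log_2n$ tosses are too few, while $(1+\epsilon)\log_2\log_2n$ are enough for every $\epsilon>0$.
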